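# Optimal Affine Leader Functions in Reverse Stackelberg Games: A Short Proof of the Characterization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Groot, De Schutter, and Hellendoorn on optimal affine leader functions in the static reverse Stackelberg game with unconstrained, finite-dimensional decision spaces. Suppose that the desired equilibrium is an exposed point of the convex hull of the follower's sublevel set, and that some normal there has a nonzero leader component. Optimal functions are then found by adding two normal vectors. If the follower's cost is differentiable at, or Lipschitz near, the equilibrium, a least-norm argument shows that the graph of every optimal function is orthogonal to a (possibly zero) generalized gradient. This covers equilibria in the interior of the convex hull. For those, the original statement assumes that an optimal function exists and calls this a consequence of its other hypotheses; an example shows that it is not. Under additional differentiability, convexity, or connectedness assumptions, the set of all optimal functions is determined exactly or up to closure.

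**Keywords:** Stackelberg games, Affine incentives, Exposed points, Generalized gradients

## 1 Introduction

When one decision maker can commit to a rule before another acts, she may use that rule to align his interests with her own. The reverse Stackelberg game [1], also studied under the names of incentive problem [2] and inverse Stackelberg game [3], models this situation. The leader announces her decision as a function of the follower's, with the aim of making a prescribed outcome his unique best choice.

For a strictly convex, differentiable follower cost, Zheng and Başar [4] obtained an affine leader function by placing its graph in a supporting hyperplane of the follower's sublevel set. Groot, De Schutter, and Hellendoorn [5] admitted nonconvex and nonsmooth sublevel sets. Their main result [5, Theorem 4.1] describes optimal affine functions by a linear equation involving a generalized normal. Its derivation passes through eight auxiliary statements and represents leader functions as inverses of affine relations. Worku, Tsegaw, and Kassa [6] carried the same route over to multilevel games.

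In this article, the theorem is derived from two propositions with proofs of a few lines each. No affine relations, changes of basis, or distinctions by dimension are needed. The propositions also supply two steps that are taken for granted in [5]: that the chosen normal can be made *strictly* supporting, and that an optimal function must be orthogonal to a generalized normal.

The ingredients are classical. The hyperplane construction is that of [4], and the use of exposed points is that of [5]. Our second proposition is an instance of Clarke's stationarity condition and chain rule [7, Chap. 2], proved here directly by the familiar least-norm argument for descent directions.

One clause of the printed theorem is false. For an equilibrium interior to the convex hull, the existence of an optimal function is listed among the hypotheses but is said to follow from the others. We keep it as a hypothesis in that case, and show that it cannot be dropped.

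Section 2 fixes the setting. The two propositions are proven in Sect. 3, and the theorem is deduced in Sect. 4.1, which completes the proof. Section 4.2 treats the set of all optimal functions, Sect. 5 contains the counterexamples, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Reverse Stackelberg Game

The leader chooses $\mathbf u_{\mathrm L}\in\Omega_{\mathrm L}$, and the follower chooses $\mathbf u_{\mathrm F}\in\Omega_{\mathrm F}$ at a cost $\mathcal J_{\mathrm F}(\mathbf u_{\mathrm L},\mathbf u_{\mathrm F})\in\mathbb R$. We move the leader's desired equilibrium $(\mathbf u_{\mathrm L}^{\mathrm d},\mathbf u_{\mathrm F}^{\mathrm d})$ to the origin by writing

$$x=\mathbf u_{\mathrm L}-\mathbf u_{\mathrm L}^{\mathrm d},\qquad y=\mathbf u_{\mathrm F}-\mathbf u_{\mathrm F}^{\mathrm d},\qquad J(x,y)=\mathcal J_{\mathrm F}(\mathbf u_{\mathrm L},\mathbf u_{\mathrm F})-\mathcal J_{\mathrm F}(\mathbf u_{\mathrm L}^{\mathrm d},\mathbf u_{\mathrm F}^{\mathrm d}).$$

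The follower's sublevel set is $\Lambda:=\{z=(x,y):J(z)\le0\}$.

An affine leader function through the equilibrium has the form $x=By$ with $B\in\mathbb R^{n_{\mathrm L}\times n_{\mathrm F}}$. In the notation of [5], $B=\mathbf R_{\mathrm L}$ and $\mathbf R_{\mathrm F}=\mathbf I$. The function is *optimal* if $y=0$ is the unique minimizer of $J(By,y)$. The set $\Gamma^*$ of optimal matrices is thus given by

$$B\in\Gamma^*\iff (By,y)\notin\Lambda\ \text{ for all } y\ne0. \tag{1}$$

### 2.2 Notation

Vectors are split as $v=(v_{\mathrm L},v_{\mathrm F})$, and $|\cdot|$ is the Euclidean norm.

- The generalized normal to $\operatorname{conv}(\Lambda)$ at the origin is the normal cone, as in the proof of [5, Prop. 4.1]:
$$N:=\{v: v^{\mathrm T}z\le0\text{ for all }z\in\Lambda\}.$$

- A vector $w$ is *exposing* if $w^{\mathrm T}z<0$ for all $z\in\Lambda\setminus\{0\}$. The inequality then holds on $\operatorname{conv}(\Lambda)\setminus\{0\}$ as well. Hence the origin is an exposed point of $\operatorname{conv}(\Lambda)$ exactly when an exposing vector exists.

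- The generalized normal to $\Lambda$ itself is defined in [5, Sect. 2.2] through the generalized gradient $D$ of $J$ at the origin. If $J$ is differentiable there, $D=\{\nabla J(0)\}$. If $J$ is Lipschitz near the origin, $D$ is the convex hull of all limits of gradients $\nabla J(z_m)$ with $z_m\to0$. When both apply, either may be used. In each case $D$ is nonempty, compact, and convex, and
$$\limsup_{t\downarrow0}\frac{J(td)}{t}\le\max_{v\in D}v^{\mathrm T}d\qquad\text{for all }d. \tag{2}$$
For a gradient this is immediate. The Lipschitz case is standard and is proven in the Appendix.

- The matrices whose graph is orthogonal to $v$ form the set
$$S(v):=\{B: v_{\mathrm L}^{\mathrm T}B=-v_{\mathrm F}^{\mathrm T}\}.$$
It is unchanged when $v$ is multiplied by a nonzero scalar, and it is empty if $v_{\mathrm L}=0$ and $v\neq0$. If $v_{\mathrm L}\ne0$, it consists exactly of the matrices
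$$B(v,T):=T-\frac{v_{\mathrm L}\,(v_{\mathrm L}^{\mathrm T}T+v_{\mathrm F}^{\mathrm T})}{|v_{\mathrm L}|^2},\qquad T\in\mathbb R^{n_{\mathrm L}\times n_{\mathrm F}}. \tag{3}$$
Indeed, $v_{\mathrm L}^{\mathrm T}B(v,T)=-v_{\mathrm F}^{\mathrm T}$, and $B(v,T)=T$ for $T\in S(v)$. The choice $T=0$ is the solution of [4].

### 2.3 Assumptions

Throughout, $\Omega_{\mathrm L}=\mathbb R^{n_{\mathrm L}}$ and $\Omega_{\mathrm F}=\mathbb R^{n_{\mathrm F}}$, as in [5, Theorem 4.1]. That theorem concerns two situations, taken from [5, Props. 3.2 and 3.3].

**[E]** The origin is an exposed point of $\operatorname{conv}(\Lambda)$, and $N$ contains a vector with nonzero leader component.

**[I]** The origin is interior to $\operatorname{conv}(\Lambda)$ and $n_{\mathrm L}>1$. Some $n_{\mathrm F}$-dimensional subspace $\Pi$ tangent to $\Lambda$ meets $\Lambda$ only at the origin. The set $D$ is defined and contains a vector with nonzero leader component.

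The theorem assumes [E] or [I], together with $\Gamma^*\ne\emptyset$, which it regards as a consequence. It concludes that $\Gamma^*$ contains solutions characterized by $v_{\mathrm L}^{\mathrm T}B=-v_{\mathrm F}^{\mathrm T}$, for some $v\in N$ under [E] and for some $v\in D$ under [I].

The further standing assumptions of [5], that $\Lambda$ is connected and differs from $\{0\}$, are not needed for its proof.

## 3 Existence Conditions

We begin with a sufficient condition, which requires no regularity of $J$.

**Proposition 3.1.** *If $w$ is exposing, then $S(w)\subseteq\Gamma^*$. Under [E], some exposing vector has a nonzero leader component.*

*Proof.* For $B\in S(w)$, the function $w^{\mathrm T}z$ vanishes on the graph of $B$ and is negative on $\Lambda\setminus\{0\}$. Thus $B\in\Gamma^*$ by (1).

Under [E], take an exposing $w$ and a vector $v\in N$ with $v_{\mathrm L}\ne0$. Then $w+v$ is exposing too, and $w_{\mathrm L}$ and $w_{\mathrm L}+v_{\mathrm L}$ cannot both be zero. □

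The next condition is necessary, wherever the origin lies in $\operatorname{conv}(\Lambda)$.

**Proposition 3.2.** *Let $J$ be differentiable at, or Lipschitz near, the origin. Then every $B\in\Gamma^*$ belongs to $S(v)$ for some $v\in D$.*

*Proof.* Let $r$ be the point of least norm in the compact convex set $K:=\{B^{\mathrm T}v_{\mathrm L}+v_{\mathrm F}:v\in D\}$, so that $k^{\mathrm T}r\ge|r|^2$ for all $k\in K$. The direction $d:=-(Br,r)$ satisfies

$$v^{\mathrm T}d=-(B^{\mathrm T}v_{\mathrm L}+v_{\mathrm F})^{\mathrm T}r\le-|r|^2\qquad\text{for all }v\in D.$$

The points $td$ lie on the graph of $B$, so $J(td)\ge0$. Now (2) gives $0\le-|r|^2$. Hence $0=r\in K$, which is the claim. □

## 4 Characterization of Optimal Affine Leader Functions

### 4.1 The General Case

The two propositions combine into the main result.

**Theorem 4.1.** *Let $\Omega_{\mathrm L}=\mathbb R^{n_{\mathrm L}}$ and $\Omega_{\mathrm F}=\mathbb R^{n_{\mathrm F}}$.*

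1. *Under [E], there is a $v\in N$ with $v_{\mathrm L}\neq0$ such that every solution $B$ of $v_{\mathrm L}^{\mathrm T}B=-v_{\mathrm F}^{\mathrm T}$ is optimal. These solutions are the matrices (3). In particular, $\Gamma^*\ne\emptyset$.*
2. *Whenever $J$ is differentiable at, or Lipschitz near, the origin, and so in particular under [I], every optimal $B$ satisfies $v_{\mathrm L}^{\mathrm T}B=-v_{\mathrm F}^{\mathrm T}$ for some $v\in D$. If $0\notin D$, then $v_{\mathrm L}\ne0$ and $B$ has the form (3).*

*Proof.* For part 1, take the exposing vector given by Proposition 3.1, which lies in $N$. Part 2 is Proposition 3.2, since $v_{\mathrm L}=0$ in the equation forces $v=0$. □

This proves [5, Theorem 4.1] as stated in Sect. 2.3. Under [E], the hypothesis $\Gamma^*\neq\emptyset$ has been derived. Under [I], it is used only to provide an optimal function, and the equation then holds for all of them.

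### 4.2 The Full Set Under Additional Assumptions

One would also like $\Gamma^*$ to coincide with

$$U:=\bigcup_{v\in N\setminus\{0\}}S(v).$$

Under [E] alone, neither set need contain the other (Example 5.2). The following supplement gives three settings in which $\Gamma^*$ can be identified.

**Proposition 4.1.** *Let $\Lambda\ne\{0\}$.*

1. *If the origin is an exposed point of $\operatorname{conv}(\Lambda)$ and $J$ is differentiable there with $g:=\nabla J(0)\ne0$, then $\Gamma^*=S(g)=U$.*
2. *If $\Lambda$ is convex and the origin is an exposed point of it, then $U$ is the closure of $\Gamma^*$.*
3. *If $n_{\mathrm L}=1$ and $\Lambda\setminus\{0\}$ is connected, then $\Gamma^*$ is the union of the sets $S(w)$ with $w$ exposing.*

*In each of these settings, $\Gamma^*\neq\emptyset$ if and only if [E] holds.*

*Proof.* 1. If $g^{\mathrm T}d<0$, then $td\in\Lambda$ for small $t>0$, so $v^{\mathrm T}d\le0$ for every $v\in N$. Thus $N$ contains only nonnegative multiples of $g$. An exposing vector is a nonzero element of $N$, so $g$ is exposing and $U=S(g)$. Propositions 3.1 and 3.2 now give $\Gamma^*=S(g)$.

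2. Let $w$ be exposing. The set $C:=\Lambda\setminus\{0\}=\{z\in\Lambda:w^{\mathrm T}z<0\}$ is nonempty and convex. For $B\in\Gamma^*$, the convex set $\{x-By:(x,y)\in C\}$ misses the origin. A convex set that misses the origin lies in a half-space $\{\xi:p^{\mathrm T}\xi\le0\}$ with $p\ne0$ [8, Theorem 11.3]. (Separation is used similarly in [5, Lemma 6.1] and [6, Cor. 3.3].) Then $v:=(p,-B^{\mathrm T}p)\in N\setminus\{0\}$ and $B\in S(v)$, so $\Gamma^*\subseteq U$. Moreover, $U$ is closed, because the unit vectors of $N$ form a compact set.

Conversely, let $T\in S(v)$ with $v\in N\setminus\{0\}$, so that $v_{\mathrm L}\neq0$. For small $\varepsilon>0$, the vector $v+\varepsilon w$ is exposing and has a nonzero leader component. The matrices $B(v+\varepsilon w,T)$ are therefore optimal, and they tend to $B(v,T)=T$ as $\varepsilon\downarrow0$.

3. For $B\in\Gamma^*$, the scalar $x-By$ has no zero on the connected set $\Lambda\setminus\{0\}$, so its sign is constant there. Hence one of the vectors $w=\pm(1,-B^{\mathrm T})$ is exposing, and $B\in S(w)$. The reverse inclusion is Proposition 3.1.

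Finally, in each setting the existence of an optimal $B$ implies that the origin is exposed and that $B\in S(v)$ for some nonzero $v\in N$. Then $v_{\mathrm L}\ne0$, so [E] holds. The converse is part 1 of Theorem 4.1. □

**Remark 4.1.** In these settings, formula (3) serves as the parametrization sought in [5, Prop. 4.1]. The column-by-column description given there for nondifferentiable costs is not part of the theorem, and we do not reprove it.

## 5 Limits of the Characterization

The first example shows that both qualifications made in case [I] are needed.

**Example 5.1.** Let $n_{\mathrm L}=2$, $n_{\mathrm F}=1$, and

$$J=x_1-y+h(x),\qquad h(x)=x_1^4-x_1^2+x_2^4,$$

so that $g:=\nabla J(0)=(1,0,-1)$. A plane supporting the smooth surface $M:=\{J=0\}$ at the origin would have to be the tangent plane $y=x_1$. Since $h$ takes both signs, there is no such plane. The origin is therefore interior to $\operatorname{conv}(M)$, and hence to $\operatorname{conv}(\Lambda)$. The $x_2$-axis is tangent, and it meets $\Lambda$ only at the origin because $J=x_2^4$ on it. Thus [I] holds, and $\Lambda$ is connected.

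By Proposition 3.2, an optimal $B$ lies in $S(g)$, that is, $B=(1,b)^{\mathrm T}$ for some $b$. But then

$$J(By,y)=(1+b^4)y^4-y^2$$

vanishes at some $y\neq0$. Hence $\Gamma^*=\emptyset$. So [I] does not imply existence, contrary to [5, Prop. 3.3] and to the word "therefore" in [5, Theorem 4.1].

Now replace $J$ by $|J|$. Then $\Lambda=M$ and $D=\{sg:|s|\le1\}$, and [I] still holds. The matrix $B=0$ is optimal, since it yields the cost $|y|$. By the computation above, no matrix in $S(g)$ is optimal. Thus $v=0$ cannot be excluded from part 2 of Theorem 4.1.

**Remark 5.1.** The obstruction is that $\Pi$ need not be a graph over $\Omega_{\mathrm F}$. If it is required to be one, existence follows at once from (1).

Existence also follows if $\Pi$ lies in a hyperplane $v^\perp$ with $v_{\mathrm L}\ne0$, and all nearby $n_{\mathrm F}$-dimensional subspaces of $v^\perp$ meet $\Lambda$ only at the origin. To see this, write $\Pi=\{(R_{\mathrm L}s,R_{\mathrm F}s):s\in\mathbb R^{n_{\mathrm F}}\}$ and choose $B_0\in S(v)$. For small $\varepsilon\ne0$, the matrix $R_{\mathrm F}+\varepsilon I$ is invertible, and the graph of $(R_{\mathrm L}+\varepsilon B_0)(R_{\mathrm F}+\varepsilon I)^{-1}$ is such a nearby subspace.

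The second example shows that Proposition 4.1 fails without its additional assumptions.

**Example 5.2.** Let $n_{\mathrm L}=n_{\mathrm F}=1$ and $J=\big|\,y-|x|^p\,\big|$ with $p\in\{1,2\}$. Then $\Lambda$ is the curve $y=|x|^p$, the vector $(0,-1)$ is exposing, and $B=0$ is optimal.

- For $p=2$, every $v\in N$ has $v_{\mathrm L}=0$. So the "only if" parts of [5, Props. 3.1 and 3.2] do not hold in general.
- For $p=1$, we have $N=\{v:v_{\mathrm F}\le-|v_{\mathrm L}|\}$, so [E] holds and $U=\{B:|B|\ge1\}$. Here $0\in\Gamma^*\setminus U$ and $1\in U\setminus\Gamma^*$.

The convex cost $J=|x|-y$ has the same set $U$ as the case $p=1$, while $\Gamma^*=\{B:|B|>1\}$. The closure in part 2 of Proposition 4.1 therefore cannot be omitted.

## 6 Conclusions

For unconstrained, finite-dimensional decision spaces, the characterization theorem of [5] rests on two observations. An exposing vector remains exposing when a normal is added to it. For a differentiable or locally Lipschitz cost, a graph that is orthogonal to no generalized gradient contains a descent direction for the follower.

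The first observation gives existence under [E], and the second gives the characterizing equation under [I]. In the latter case, existence is a separate hypothesis. A convenient criterion for it, beyond the conditions of Remark 5.1, would be a useful subject of further study.

## Appendix

For completeness, we give the usual proof of (2) for Lipschitz functions; see [7, Theorem 2.5.1]. It uses Rademacher's theorem, by which a Lipschitz function on an open subset of $\mathbb R^n$ is differentiable almost everywhere.

**Lemma A.1.** *If $J$ is Lipschitz near the origin, then $D$ is nonempty, compact, and convex, and (2) holds.*

*Proof.* Near the origin, $\nabla J$ exists almost everywhere and is bounded. Its limits at the origin therefore form a nonempty compact set, whose convex hull $D$ is compact too.

Fix $d$ and $c>\max_{v\in D}v^{\mathrm T}d$. On some open ball around the origin, $\nabla J(z)^{\mathrm T}d<c$ wherever the gradient exists, since otherwise a limit of gradients would contradict the choice of $c$. Let $t>0$ be such that $td$ lies in this ball. By Fubini's theorem, for almost every $z$ near the origin, $J$ is differentiable at $z+sd$ for almost every $s\in[0,t]$. Integration over $s$ gives $J(z+td)-J(z)\le ct$. Letting $z\to0$ yields $J(td)\le ct$, and (2) follows. □
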